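# Sign Patterns and Source Design Under Affine Confirmation Bias: A Sharp Accuracy Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the steady state of a multi-topic opinion network depends on the message of one information source, in the affine confirmation-bias model of Abedinzadeh and Akyol. There, each sign pattern of agent–source disagreement gives a closed-form candidate for the steady state. Fix the number of topics $q\ge2$ and a bound $\gamma\in(0,1)$ on the normalized bias strength, and put $\nu=\min\{2,\log_2(2/\gamma)\}$. For every network with $n$ agents, we show that $n^{q/2}\varepsilon^{-q/\nu-o(1)}$ patterns describe the steady state within $\varepsilon$ for all messages. Networks with $O(\log(1/\varepsilon))$ agents show that the exponent $q/\nu$ cannot be lowered. The worst case therefore has a transition at $\gamma=1/2$. We also give an algorithm that minimizes the average opinion on a target topic within $\varepsilon$, whose running-time exponent in $1/\varepsilon$ is arbitrarily close to $q/\nu$. Under the Strong Exponential Time Hypothesis, no algorithm polynomial in the network size has a smaller exponent.

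## I. Introduction

People give more weight to information that agrees with their beliefs [1]. When beliefs span several topics, agreement on one topic can make a source persuasive on another. A source that cares about a single behavior must therefore choose its position on every topic.

Mao, Bolouki, and Akyol [2] added such confirmation bias to the scalar Friedkin–Johnsen (FJ) model [3]. Abedinzadeh and Akyol [4] extended the model to $q$ topics. For affine bias, they compute the steady state by searching over sign patterns, of which there are at most $3^{nq}$ with one source. They obtain a closed form when the pattern is known in advance, and they optimize the source's message numerically.

This leaves two questions. How many closed forms are needed when the message varies? How quickly can a provably good message be found? Iteration approximates the steady state for any one message, so a grid solves the design problem within $\varepsilon$ using $O(\varepsilon^{-q})$ evaluations. We determine how far both the pattern enumeration and this grid bound can be improved.

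Earlier design results concern other settings. Scalar competition between sources is solved in [5] when the sources are more extreme than every agent, which fixes the signs. NP-hardness is known for FJ interventions that select many agents [6], [7], whereas our source chooses only $q$ numbers. Our steady state solves an absolute value equation [8]. Iterated tent maps give exponentially many pieces in neural networks [9] and parametric quadratic programs [10]. Nakhleh and Nowak [11] show in one variable that bounded weights limit such oscillation. Here we find the exact exponent of this trade-off for the opinion model, in every fixed dimension $q\geq 2$ and with feedback allowed.

For one source, affine bias, fixed $q$, and fixed bias strength $\gamma<1$, our contributions are:

- We bound the number of patterns needed for accuracy $\varepsilon$ by $O(n^{q/2}\varepsilon^{-q/\nu})$, with an extra logarithmic factor at $\gamma=1/2$.
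- For every $q\ge2$, we construct networks showing that this exponent is optimal. With one topic, $n+1$ patterns are exact.
- We give a design algorithm whose exponent is arbitrarily close to $q/\nu$, and hence smaller than that of the grid.
- For $q\ge2$, we prove a matching running-time lower bound under the Strong Exponential Time Hypothesis (SETH). It holds for the population-average objective of [4].

The proofs use several earlier ideas. The tent map is used as in [9], and its series for $t^2$ is taken from Yarotsky [12]. Our folding inequality is a scale-dependent relative of Kato's inequality [13] and of the boundedness of $f\mapsto|f|$ on Besov spaces [14]. Its exact constant determines our exponent. The covering argument combines the duality between stresses and expansive motions [15] with Minty's parametrization [16], in the manner of Dudley's approximation of convex bodies [17].

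Sections II and III give the notation and the model. Section IV treats sign patterns, Section V treats source design, and Section VI discusses limitations. The longer proofs are in the appendices.

## II. Preliminaries

Write $\mathbb I=[0,1]$ and $[q]=\{1,\dots,q\}$. Absolute values of vectors are entrywise, and $\|\cdot\|$ is the infinity norm. Implied constants may depend on $q$, $\gamma$, and other parameters declared fixed. We write $f\gtrsim g$ for $g=O(f)$.

| Symbol | Meaning |
|---|---|
| $v=(i,l)$, $l(v)$ | A *node*, that is, agent $i$ on topic $l$, and its topic |
| $x_v$, $s_v$ | Expressed and innate opinion |
| $\mathbf y\in\mathbb I^q$ | Message of the source |
| $u_v$ | Steady-state deviation $x_v^*-y_{l(v)}$ |
| $\gamma$, $\nu$ | Bias strength, and $\min\{2,\log_2(2/\gamma)\}$ |
| $L$ | Encoding length of a rational instance |

SETH [18] states that for every $\delta>0$ there is a clause width for which satisfiability on $m$ variables cannot be decided in time $O(2^{(1-\delta)m})$. It is used only in Theorem 4.

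## III. Opinion Dynamics Model

With one source, the affine model of [4] is

$$x_v[t+1]=\alpha_v(W\mathbf x[t])_v+(1-\alpha_v)\big(s_v+(\omega_v-\gamma_v\beta_v)(y_l-s_v)\big),\qquad v=(i,l).\tag{1}$$

1. The *susceptibility* is $\alpha_v\in[0,1)$, and $A=\operatorname{diag}(\alpha_v)$.
2. The *social matrix* $W$ is row-stochastic. It may couple different topics.
3. The *mismatch* is $\beta_v=\sum_jc_v(j)\,|x_{(i,j)}[t]-y_j|$, where $c_v$ is a probability vector.
4. The *exposure* $\omega_v$ and *bias* $\gamma_v$ are the parameters $\Omega_l(i,1)$ and $\Gamma_l(i,1)$ of [4], multiplied by $\alpha_v/(1-\alpha_v)$.

**Assumption 1.** For a fixed rational $\gamma\in(0,1)$, every node satisfies $s_v\in\mathbb I$, $0\le\gamma_v\le\omega_v\le1$, and $\gamma_v\le\gamma$.

We call this a *$\gamma$-network*. A network satisfies the admissibility and uniform contraction conditions [4, (6) and (7)] exactly when it is a $\gamma$-network for some $\gamma<1$. It then has a unique steady state $\mathbf x^*(\mathbf y)$.

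The matrix $Z=(I-AW)^{-1}(I-A)$ is row-stochastic. Also, $\boldsymbol\beta=Q|\mathbf u|$ for a row-stochastic $Q$. Hence

$$\mathbf u=\mathbf a(\mathbf y)+N(\mathbf y)|\mathbf u|,\tag{2}$$

where

$$a_v=\sum_wZ_{vw}\big(s_w+\omega_w(y_{l(w)}-s_w)\big)-y_{l(v)},\qquad N=Z\operatorname{diag}\big(\gamma_w(s_w-y_{l(w)})\big)Q.$$

More generally, let $\mathcal D$ be $\mathbb I^q$ or the standard simplex $\{\mathbf y\ge0:\sum_l y_l\le1\}$. We call (2) a *$\gamma$-system* on $\mathcal D$ if the entries of $\mathbf a$ and $N$ are affine in $\mathbf y$ and, for every $v$,

$$\max_{\mathcal D}|a_v|\le1,\qquad \sum_w\max_{\mathcal D}|N_{vw}|\le\gamma.$$

Every $\gamma$-network gives a $\gamma$-system on $\mathbb I^q$ with $nq$ unknowns.

For a pattern $\boldsymbol\sigma\in\{-1,0,1\}^{nq}$, the candidate of [4, Algorithm 1] has deviation vector

$$\mathbf u^{\boldsymbol\sigma}(\mathbf y)=\big(I-N(\mathbf y)\operatorname{diag}(\boldsymbol\sigma)\big)^{-1}\mathbf a(\mathbf y).$$

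The *pattern number* $P(\varepsilon)$ is the least size of a set of patterns such that, for every $\mathbf y\in\mathbb I^q$, some member satisfies $\|\mathbf u^{\boldsymbol\sigma}(\mathbf y)-\mathbf u(\mathbf y)\|\le\varepsilon$.

**Remark 1.** The right side of (2) is a $\gamma$-contraction. It remains one if some terms $|u_v|$ are replaced by $\pm u_v$. A vector that satisfies such an equation with residual at most $e$ is therefore within $e/(1-\gamma)$ of its solution. In particular, $\mathbf u(\mathbf y)$ is bounded and Lipschitz, with constants $O(1)$.

If $W$ does not couple different topics, the steady state satisfies

$$u_v=\alpha_v(W\mathbf u)_v+(1-\alpha_v)(s_v-y_l)(1-\omega_v+\gamma_v\beta_v).\tag{3}$$

**Example 1.** Let $q=2$ and $y_1=0.1$. Agent 1 holds the fixed opinion $1/2$ on topic 2. On topic 1 it has only a self-loop, $s_v=\omega_v=1$, and $\gamma_v=0.9$, and it measures mismatch on topic 2. Its deviation on topic 1 is $0.81|y_2-1/2|$. Agent 2 listens to agent 1, with $\alpha_v=1/2$ and $s_v=\omega_v=0$. Its deviation is $0.405|y_2-1/2|-0.05$, which changes sign twice. Our lower bounds repeat this doubling.

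## IV. Fixed-Point Analysis

### A. One Topic

The doubling in Example 1 requires a second topic.

**Proposition 1.** If $q=1$, every $\gamma$-network has $P(0)\le n+1$.

*Proof.* Let $y<y'$, and let $v$ maximize $\Delta_v=u_v(y')-u_v(y)$. If $\Delta_v>0$, subtracting the two instances of (3) gives

$$\Delta_v\le\alpha_v\Delta_v+(1-\alpha_v)\big[\gamma\Delta_v-(y'-y)(1-\omega_v+\gamma_v|u_v(y)|)\big]<\Delta_v,$$

a contradiction. Thus every $u_v$ is nonincreasing. Counting zero as positive, each sign changes at most once. ∎

### B. Upper Bound on the Pattern Number

**Theorem 1.** Fix $q\ge1$ and $\gamma\ne1/2$. Every $\gamma$-network satisfies

$$P(\varepsilon)=O\big(n^{q/2}\varepsilon^{-q/\nu}\big),\qquad 0<\varepsilon\le1.$$

For $\gamma=1/2$, the bound holds with an extra factor $\log^{q/2}(2/\varepsilon)$.

The proof starts by measuring the effect of one absolute value. On a finite graph with edge weights $c_e\ge0$, let $df$ be the difference of $f$ along each arbitrarily oriented edge. Put $\mathcal E(f,g)=\sum_ec_e\,df\,dg$ and $\mathcal E(f)=\mathcal E(f,f)$. Define

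$$K_\lambda(f)=\max\{\mathcal E(f,\phi):\ \|\phi\|\le1,\ \mathcal E(\phi)\le\lambda^2\}.$$

This is a seminorm in $f$ and is nondecreasing in $\lambda$.

**Lemma 1 (folding inequality).** If $f$ never has strictly opposite signs at the ends of an edge, then

$$K_\lambda(|f|)\le2K_{\lambda/2}(f).$$

*Proof.* Take an admissible $\phi$. Let $\eta$ minimize $\mathcal E$ among the functions that equal $\phi$ on the zero set of $f$. Clipping to $[-1,1]$ does not increase $\mathcal E$, so we may assume $\|\eta\|\le1$.

By minimality, $\mathcal E(\eta,g)=0$ whenever $g$ vanishes on that zero set. Taking $g=|f|$ and $g=\phi-\eta$ gives

$$\mathcal E(|f|,\phi-\eta)=\mathcal E(|f|,\phi),\qquad\mathcal E(\phi-\eta)\le\lambda^2.$$

Put $\psi=\operatorname{sign}(f)(\phi-\eta)$. On each edge, $(f,\psi)=\pm(|f|,\phi-\eta)$ with the same sign at both ends. Hence $\mathcal E(f,\psi)=\mathcal E(|f|,\phi)$ and $\mathcal E(\psi)\le\lambda^2$. Since $\|\psi\|\le2$, the function $\psi/2$ is admissible for $K_{\lambda/2}$. ∎

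Appendix A turns this inequality into the following covering result.

**Lemma 2.** Consider a $\gamma$-system on $\mathcal D$ with $d$ unknowns, and let $\tau\in(0,1]$. If $\gamma\ne1/2$, there is a list of $O(d^{q/2}\tau^{-q/\nu})$ pairs $(\mathbf p,\boldsymbol\sigma)\in\mathcal D\times\{\pm1\}^d$ such that each $\mathbf y\in\mathcal D$ has a pair with

$$\|\mathbf y-\mathbf p\|\le2\tau^{1/\nu},\qquad\sigma_vu_v(\mathbf y)\ge-4\tau\ \text{ for all }v.$$

For $\gamma=1/2$, the length has an extra factor $\log^{q/2}(2/\tau)$. For rational data and integer $1/\tau$, the list can be computed in time $L^{O(1)}\tau^{-C_q}$, where $C_q$ depends only on $q$.

*Proof of Theorem 1.* Take $\tau=(1-\gamma)\varepsilon/8$. For the pair assigned to $\mathbf y$, the vector $\mathbf u(\mathbf y)$ satisfies the linear equation for $\mathbf u^{\boldsymbol\sigma}(\mathbf y)$ with residual at most $8\tau$. Apply Remark 1. ∎

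### C. Matching Lower Bound

**Theorem 2.** Fix $q\ge2$, $\gamma\in(0,1)$, and $\delta>0$. For every sufficiently small $\varepsilon>0$, there is a $\gamma$-network with $O(\log(1/\varepsilon))$ agents and

$$P(\varepsilon)\ge\varepsilon^{-q/\nu+\delta}.$$

Its social matrix does not couple different topics.

The proof is in Appendix B.

**Remark 2.** These networks are so small that no larger power of $n$ in Theorem 1 would permit a smaller exponent of $1/\varepsilon$. They also have $P(0)\ge2^{cn}$ for a constant $c>0$. Thus an exact candidate list that serves all messages can require exponential length, even with two topics and arbitrarily weak bias.

## V. Source Design

As in [4], the source minimizes the average steady-state opinion on a target topic, which we label 1:

$$J(\mathbf y)=\frac1n\sum_{i=1}^nx^*_{(i,1)}(\mathbf y),\qquad\mathbf y\in\mathbb I^q.$$

A message is *$\varepsilon$-optimal* if $J(\mathbf y)\le\min J+\varepsilon$. In this section, networks are rational and $1/\varepsilon$ is an integer.

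**Theorem 3.** Fix $q\ge1$, $\gamma\in(0,1)$, and $\delta>0$. A deterministic algorithm finds an $\varepsilon$-optimal message for every $\gamma$-network in time $L^{O(1)}\varepsilon^{-q/\nu-\delta}$.

**Theorem 4.** Fix $q\ge2$, $\gamma\in(0,1)$, and $0<\delta<q/\nu$. Under SETH, no algorithm finds an $\varepsilon$-optimal message for every $\gamma$-network in time $L^{O(1)}\varepsilon^{-q/\nu+\delta}$. Independently of SETH, the problem is NP-hard when $1/\varepsilon$ is given in binary. Both statements hold for social matrices that do not couple different topics.

The proofs are in Appendices C and D.

**Example 2.** The network study in [4] has $q=4$ and $\gamma=0.9$. For that class of networks, $\nu\approx1.152$ and the exponent is about $3.47$. With four topics and $\gamma\le1/2$ the exponent is $2$, and it tends to the grid exponent $4$ as $\gamma\to1$. These are worst-case values and do not measure the difficulty of that particular data set.

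## VI. Conclusion

For one source and a fixed number $q\ge2$ of topics, the accuracy exponent of the pattern number is $q/\min\{2,\log_2(2/\gamma)\}$. Under SETH, source design has the same exponent. Weakening the bias lowers the exponent until $\gamma=1/2$, and it stays at $q/2$ for all smaller positive $\gamma$.

The results are limited to the affine rule. The hard networks are directed, heterogeneous, and use different graphs on different topics. The degree of the polynomial in Theorem 3 depends on $\delta$, so we make no claim of practical speed. We leave open the exponents for undirected or homogeneous populations.

## Appendix A: Proof of Lemma 2

Choose a grid $X\subset\mathcal D$ with $O(\tau^{-q})$ points such that every $\mathbf y\in\mathcal D$ has a grid point $\mathbf p$ with $\|\mathbf y-\mathbf p\|\le\tau$ and $\|\mathbf u(\mathbf y)-\mathbf u(\mathbf p)\|\le\tau$. By iterating (2), compute $\hat{\mathbf u}$ within $\tau$ of $\mathbf u$ on $X$.

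Two grid points *conflict* if some $\hat u_v$ is at least $2\tau$ at one and at most $-2\tau$ at the other. Let $\chi_e\in\{0,1\}$ indicate whether the pair $e$ conflicts. Given weights $c_e\ge0$ on the pairs, define the load at $\mathbf p$ by

$$\mathbf F_{\mathbf p}=\sum_{\mathbf p'}c_{\mathbf p\mathbf p'}(\mathbf p-\mathbf p').$$

We first prove that, for all such weights,

$$\sum_ec_e\chi_e\le R\sum_{\mathbf p}\|\mathbf F_{\mathbf p}\|_1,\qquad R=O(d\tau^{-2/\nu}),\tag{4}$$

with an extra factor $\log(2/\tau)$ in $R$ if $\gamma=1/2$.

*Step 1: Normalization.* Summation by parts gives

$$\sum_{e=\{\mathbf p,\mathbf p'\}}c_e\|\mathbf p-\mathbf p'\|_2^2=\sum_{\mathbf p}\mathbf p^\top\mathbf F_{\mathbf p}\le\sum_{\mathbf p}\|\mathbf F_{\mathbf p}\|_1.\tag{5}$$

If the right side is zero, all weights vanish. We may therefore scale it to equal 1.

Regard each edge as a segment. Splitting an edge of weight $c$ in the ratio $t:1-t$, with new weights $c/t$ and $c/(1-t)$, preserves the old loads and gives the new vertex zero load. By Cauchy–Schwarz, it does not decrease $\mathcal E(f)$ for any $f$ on $\mathcal D$.

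Each $u_v$ is continuous and semialgebraic, so it has finitely many sign intervals on a segment. Split all edges at the endpoints of these intervals. On the resulting graph, Lemma 1 applies to every $u_v$, and (5) still holds.

By (5) and Remark 1, $\mathcal E(u_v)$ and $\mathcal E(|u_v|)$ are $O(1)$. An affine $g$ with $|g|\le1$ on $\mathcal D$ has $\|\nabla g\|\le2$. Consequently,

$$|\mathcal E(g,\phi)|=\Big|\sum_{\mathbf p}\phi(\mathbf p)\nabla g^\top\mathbf F_{\mathbf p}\Big|\le2\|\phi\|,\qquad\mathcal E(g)\le2.\tag{6}$$

*Step 2: A recursion in scale.* Let bars denote averages over the two ends of an edge. The identity $d(gf)=\bar g\,df+\bar f\,dg$ yields

$$\mathcal E(gf,\phi)=\mathcal E(f,g\phi)+\mathcal E(g,f\phi)-2\sum_ec_e\bar\phi\,dg\,df.$$

Take $g$ as in (6), $f=|u_w|$, and $\phi$ admissible for $K_\lambda$. The last two terms are $O(1)$ by (6) and Cauchy–Schwarz. Moreover, $\|g\phi\|\le1$ and $\mathcal E(g\phi)^{1/2}\le\lambda+2$. Lemma 1 gives

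$$K_\lambda(g|u_w|)\le2K_{\lambda/2+1}(u_w)+O(1).$$

Put $k(\lambda)=\max_vK_\lambda(u_v)$. Apply this bound in (2) with $g=N_{vw}/\max_{\mathcal D}|N_{vw}|$ for each nonzero entry, and apply (6) to $a_v$. We obtain

$$k(\lambda)\le2\gamma\,k(\lambda/2+1)+O(1).$$

Cauchy–Schwarz gives $k(3)=O(1)$, so $k(2+2^j)=O\big(\sum_{i=0}^j(2\gamma)^i\big)$. For $\lambda\ge1$, it follows that $k(\lambda)=O(\lambda^{2-\nu})$ if $\gamma\ne1/2$, and $k(\lambda)=O(\log(2\lambda))$ if $\gamma=1/2$.

*Step 3: Counting conflicts.* Fix $v$. Let $\phi$ be $u_v/\tau$ clipped to $[-1,1]$, and put $\lambda^2=\mathcal E(\phi)$. Every edge satisfies $du_v\,d\phi\ge\tau(d\phi)^2$, so $\tau\lambda^2\le k(\lambda)$. By Step 2, $\lambda^2=O(\tau^{-2/\nu})$, with an extra factor $\log(2/\tau)$ if $\gamma=1/2$.

An original pair that conflicts because of $v$ has $|d\phi|=2$. Since splitting did not decrease the energy, these pairs have total weight at most $\lambda^2/4$. Summing over $v$ proves (4). We take $R$ to be an integer with $R\ge\tau^{-2/\nu}$.

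*Step 4: A monotone vector field.* There is a map $\boldsymbol\xi:X\to[-R,R]^q$ such that, for every pair,

$$(\boldsymbol\xi(\mathbf p)-\boldsymbol\xi(\mathbf p'))^\top(\mathbf p-\mathbf p')\ge\chi_{\mathbf p\mathbf p'}.\tag{7}$$

Otherwise, linear programming duality would give weights $c_e\ge0$ with

$$\sum_ec_e\chi_e>\max_{\boldsymbol\xi}\sum_{\mathbf p}\boldsymbol\xi(\mathbf p)^\top\mathbf F_{\mathbf p}=R\sum_{\mathbf p}\|\mathbf F_{\mathbf p}\|_1,$$

contrary to (4). Put $\mathbf z(\mathbf p)=\mathbf p+\boldsymbol\xi(\mathbf p)/R\in[-1,2]^q$. By (7),

$$\|\mathbf z(\mathbf p)-\mathbf z(\mathbf p')\|_2^2\ge\|\mathbf p-\mathbf p'\|_2^2+2\chi_{\mathbf p\mathbf p'}/R.$$

Partition $[-1,2]^q$ into $O(R^{q/2})$ cubes of Euclidean diameter at most $R^{-1/2}$, and group the grid points by the cube containing $\mathbf z(\mathbf p)$. Each group has no conflict and has diameter at most $\tau^{1/\nu}$. It therefore admits signs with $\sigma_v\hat u_v\ge-2\tau$ throughout the group, for every $v$.

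List these signs together with one point of each group. The choice of $X$ and $\hat{\mathbf u}$ gives the two required inequalities. The computation takes $O(\log(2/\tau))$ iterations per grid point and one linear program (7) with $O(\tau^{-2q})$ constraints. ∎

## Appendix B: Proof of Theorem 2

### A. Gates

Fix rationals $\rho\in(0,1/12]$ and $\mu\in(0,1]$, and put $\mathcal B_0=[\rho,5\rho]^q$. Equation (3) provides four kinds of *gates*. Here $v$ is on topic $l$ and $b\in\{0,1\}$.

| Gate | Value $u_v$ | Parameters |
|---|---|---|
| Input | $\mu(b-y_l)$ | Self-loop, $\alpha_v=\frac12$, $s_v=b$, $\omega_v=1-\mu$, $\gamma_v=0$ |
| Sum | $\sum_w\lambda_wu_w$, with $\lambda_w\ge0$ and $\sum_w\lambda_w<1$ | $\alpha_vW_{vw}=\lambda_w$, $\omega_v=1$, $\gamma_v=0$ |
| Fold | $\gamma(b-y_l)\lvert u_w\rvert$ | Self-loop, $\alpha_v=\frac12$, $s_v=b$, $\omega_v=1$, $\gamma_v=\gamma$, $\beta_v=\lvert u_w\rvert$ |
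| Divider | $\frac12u_w+\frac\gamma2(1-y_l)\lvert u_v\rvert$ | $W_{vw}=1$, $\alpha_v=\frac12$, $s_v=\omega_v=1$, $\gamma_v=\gamma$, $\beta_v=\lvert u_v\rvert$ |

Sums and dividers read gates on their own topic. A fold reads a sum gate of the same agent on another topic. Apart from this sharing, each gate uses a new agent. Unused nodes have $\alpha_v=s_v=\omega_v=\gamma_v=0$, and hence opinion zero.

Every gate other than an input is bounded in absolute value by a fraction less than one of the largest absolute gate value. Therefore, for any wiring and any message,

$$|u_v|\le\mu\quad\text{for every gate }v.\tag{8}$$

**Lemma 3.** There is a rational $c=c(\rho,\gamma)\in(0,1)$ with the following property. Let $f_1,\dots,f_m$ be gate values. Take any linear combination of the $f_j$, the $|f_j|$, $\mu$, and the $\mu y_l$ whose coefficients have absolute sum at most $c$. Using $O(m+1)$ new agents, one can build a sum gate on any prescribed topic that equals this combination on $\mathcal B_0$. This remains true if the $f_j$ are wired to depend on the new gates.

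*Proof.* Take distinct topics $l,l'$. Write $y=y_l$, $y'=y_{l'}$, and $E=\gamma^2\mu y(1-y)/4$.

Start with an input on $l$, fold it to $l'$, and fold it back, passing through a sum gate of weight $1/2$ before each fold. Use opposite values of $b$ in the input and the last fold. The four resulting choices give gates $\pm Ey'$ and $\pm E(1-y')$ on topic $l$. On $\mathcal B_0$, their magnitudes are at least $c_1\mu$, where $c_1=\gamma^2\rho^2/8$.

Let $f$ be a gate value on topic $l$, and let $e=\pm1$. Form the sums

$$\tfrac13(c_1f+eEy'),\qquad\tfrac13\big(c_1f-eE(1-y')\big).$$

By (8), the second term determines the sign of each sum. Fold the first to $l'$ with $b=1$ and the second with $b=0$. The outputs add to

$$\tfrac\gamma3\big[(1-y')(Ey'+ec_1f)-y'\big(E(1-y')-ec_1f\big)\big]=\tfrac\gamma3ec_1f.$$

Thus $f$ can be moved to another topic, with either sign, at a constant loss. Two moves return it to its own topic. Subtraction now gives

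$$|f|=(1-y')|f|-(-y'|f|),\qquad\mu=\mu(1-y)-(-\mu y),\qquad\mu y=-(-\mu y),$$

each at a constant loss. A final sum gate forms the combination. The argument uses only the gate equations and (8), so feedback does not affect it. ∎

A function $F$ has *gain* $g>0$ if some gate equals $gF$ on $\mathcal B_0$. A sum gate can lower a gain by any factor.

### B. Reading Digits of the Message

For $0<h\le\rho$, define

$$\mathcal B=[3\rho,3\rho+h]^q,\qquad t_l=\min\{1,\max\{0,(y_l-3\rho)/h\}\}.$$

Let $T(t)=1-|2t-1|$, and let $T^j$ denote its $j$th iterate.

**Lemma 4.** For each fixed $\zeta>0$, there is a $\rho$ such that the following holds for each fixed $\mu$. For all $k\geq1$ and $0<h\le\rho$, a network of $O(k)$ agents provides:

(a) $T^j(t_l)$ with gain $\gtrsim h2^{-(2+\zeta)j}$, for $l\in[q]$ and $0\le j\le2k$;

(b) gates $z_{l,j}$, for $l\in[q]$ and $0\le j<k$, such that for every array of signs $e_{l,j}=\pm1$, some $\mathbf y\in\mathcal B$ satisfies

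$$e_{l,j}z_{l,j}(\mathbf y)\gtrsim h2^{-(\nu+\zeta)k}\quad\text{for all }l,j.$$

*Proof.* (a) The identity $2ht_l=h+|y_l-3\rho|-|y_l-3\rho-h|$ gives $t_l$ gain $\gtrsim h$.

Suppose that a function $t$ with values in $\mathbb I$ has gain $g\le\mu$. Then $t-a$ has gain $cg/2$ for every $a\in\mathbb I$. For $1\le i\le m$, the function $T^i(t)$ is a combination of the functions $|t-a|$ with $a\in2^{-i}\mathbb Z\cap\mathbb I$. The interior coefficients are $\pm2^i$, and the two endpoint coefficients have magnitude at most $4^i$. Hence $T^i(t)$ has gain $c^2g/(6\cdot4^m)$.

Choose a constant $m$ with $c^2/6\ge2^{-\zeta m}$. Composing blocks of $m$ iterates proves (a).

(b) First suppose $\gamma\le1/2$, so that $\nu=2$. Let $z_{l,j}$ be a gate for $T^j(t_l)-1/2$, with gain as in (a) up to a constant. The $2^k$ dyadic intervals of length $2^{-k}$ have distinct tent-map itineraries, so their midpoints realize all sign sequences. At a midpoint, $T^j(t)$ is an odd multiple of $2^{j-k-1}$. For $j<k$, its distance from $1/2$ is therefore at least $2^{j-k-1}$. Multiplying by the gain gives $|z_{l,j}|\gtrsim h2^{-(2+\zeta)k}$.

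Now suppose $\gamma>1/2$. Put

$$g=\gamma(1-\rho)(1-5\rho),\qquad r=\frac g{2+\rho},\qquad R_j=c_2hr^j,$$

where $c_2>0$ is a small constant. Since $r\to\gamma/2=2^{-\nu}$ as $\rho\to0$, we can choose $\rho$ with $r\ge2^{-\nu-\zeta}$. Build sum gates that alternate between topics 1 and 2 and satisfy

$$z_{l,0}=R_0(2t_l-1),\qquad z_{l,j+1}=g_j(\mathbf y)|z_{l,j}|-(1+\rho)R_{j+1}.\tag{9}$$

Here $g_j(\mathbf y)=(1-\rho)\gamma(1-y_{l'})\in[g,1]$, where $l'$ is the topic of $z_{l,j+1}$. To implement a step, put weight $1-\rho$ on a fold of $z_{l,j}$ with $b=1$, and weight $\rho/2$ on a constant gate. Lemma 3 supplies the constant gates and $z_{l,0}$ when $c_2$ is small enough.

Given the signs and $\mathbf y\in\mathcal B$, define backward

$$\hat z_{l,k}=0,\qquad\hat z_{l,j}=e_{l,j}\,\frac{\hat z_{l,j+1}+(1+\rho)R_{j+1}}{g_j(\mathbf y)}.$$

Induction gives $\rho R_{j+1}\le e_{l,j}\hat z_{l,j}\le R_j$. Thus

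$$\mathbf y\mapsto\Big(3\rho+\tfrac h2\big(1+\hat z_{l,0}/R_0\big)\Big)_{l\in[q]}$$

is a continuous map of $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. There $z_{l,0}=\hat z_{l,0}$, and (9) gives $z_{l,j}=\hat z_{l,j}$ for all $j$. Each margin is at least $\rho R_k$. ∎

### C. Counting Patterns

Take $\mu=1$ and $h=\rho$. Let $\eta\gtrsim2^{-(\nu+\zeta)k}$ be the margin in Lemma 4(b). For each $z_{l,j}$, add an agent with a sum gate $u_v=z_{l,j}/2$ and a fold $u_w=\gamma(1-y_{l(w)})|u_v|$.

Fix a sign array and its message $\mathbf y$. Then $e_{l,j}u_v\ge\eta/2$ and $u_w\ge\gamma\eta/4$. Suppose that a pattern $\boldsymbol\sigma$ has error at most $\varepsilon<\gamma\eta/4$ at $\mathbf y$. Then $e_{l,j}u_v^{\boldsymbol\sigma}>0$ and $u_w^{\boldsymbol\sigma}>0$. The candidate satisfies

$$u_w^{\boldsymbol\sigma}=\gamma(1-y_{l(w)})\sigma_vu_v^{\boldsymbol\sigma},$$

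so $\sigma_v=e_{l,j}$. Different sign arrays thus need different patterns, and $P(\varepsilon)\ge2^{qk}$.

We can take $k=\log_2(1/\varepsilon)/(\nu+\zeta)-O(1)$. Choosing $\zeta$ with $q/(\nu+\zeta)>q/\nu-\delta$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Applying Lemma 2 directly at accuracy $\varepsilon$ would be too slow. We apply it repeatedly at a much coarser accuracy.

If $\gamma=1/2$, increase it slightly, which changes $q/\nu$ arbitrarily little. Fix an integer $k$. Let $1/\tau$ be an integer and put $h=\tau^{1/\nu}$, so that $h^2\le\tau$.

A *cell of level* $j\le k$ is a simplex $\mathcal S\subseteq\mathbb I^q$ of diameter $O(h^{j+1})$ in which every node carries one of two labels:

- *signed*: $\sigma_vu_v\ge0$ on $\mathcal S$, for a recorded $\sigma_v=\pm1$;
- *small*: $|u_v|=O(\tau^j)$ on $\mathcal S$.

A triangulated grid gives $O(h^{-q})$ cells of level 0, with all nodes small. We show how to cover a cell of level $j<k$ by $n^{O(1)}h^{-q}$ cells of level $j+1$.

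*Step 1: Freezing the coefficients.* Choose a vertex $\mathbf y_0$ of $\mathcal S$, and compute $\hat{\mathbf u}$ within $O(h^{j+1})$ of $\mathbf u(\mathbf y_0)$. Put

$$N^0=N(\mathbf y_0),\qquad\tilde{\mathbf a}(\mathbf y)=\mathbf a(\mathbf y)+(N(\mathbf y)-N^0)|\hat{\mathbf u}|.$$

Let $\tilde{\mathbf u}$ solve $\tilde{\mathbf u}=\tilde{\mathbf a}+N^0\mathbf f(\tilde{\mathbf u})$, where $f_v(t)=\sigma_vt$ for signed nodes and $f_v(t)=|t|$ for small nodes. On $\mathcal S$, the residual of $\mathbf u$ in this equation is

$$(N(\mathbf y)-N^0)(|\mathbf u|-|\hat{\mathbf u}|)=O(h^{2j+2}).$$

By Remark 1, $\|\mathbf u-\tilde{\mathbf u}\|=O(\tau^{j+1})$.

*Step 2: Eliminating signed nodes.* Index the small nodes by 1 and the signed nodes by 2. If there is no small node, add a dummy one equal to zero. With $S=\operatorname{diag}(\sigma_v)$ on the signed nodes, elimination gives

$$\tilde{\mathbf u}_1=\hat{\mathbf a}(\mathbf y)+\hat N|\tilde{\mathbf u}_1|,\qquad\hat N=N^0_{11}+N^0_{12}S(I-N^0_{22}S)^{-1}N^0_{21},$$

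where $\hat{\mathbf a}$ is affine.

We claim that $\|\hat N\|\le\gamma$. For $\|\mathbf z\|\le1$, the solution of $\mathbf w=N^0_{21}\mathbf z+N^0_{22}S\mathbf w$ satisfies $\|\mathbf w\|\le\gamma\max\{1,\|\mathbf w\|\}$. Thus $\|\mathbf w\|\le1$, and $\hat N\mathbf z=N^0_{11}\mathbf z+N^0_{12}S\mathbf w$ has norm at most $\gamma$.

Also, $\|\hat{\mathbf a}\|\le2\|\tilde{\mathbf u}_1\|\le C\tau^j$ on $\mathcal S$, for a constant $C$. Divide the reduced equation by $C\tau^j$ and map $\mathcal S$ affinely onto the standard simplex. The result is a $\gamma$-system. Lemma 2 returns $O(n^{q/2}h^{-q})$ pairs $(\mathbf p,\boldsymbol\sigma)$.

*Step 3: Forming new cells.* Extend each $\boldsymbol\sigma$ by the recorded signs, and define the affine map

$$\boldsymbol\ell(\mathbf y)=(I-N^0\operatorname{diag}(\boldsymbol\sigma))^{-1}\tilde{\mathbf a}(\mathbf y).$$

At a point assigned to this pair, $\sigma_v\tilde u_v\ge-4C\tau^{j+1}$ for every small node. Remark 1 gives $\|\boldsymbol\ell-\tilde{\mathbf u}\|=O(\tau^{j+1})$ there. Hence, for a constant $C'$,

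$$\sigma_v\ell_v(\mathbf y)\ge-C'\tau^{j+1}\quad\text{for every small }v.\tag{10}$$

Let $\mathcal R$ consist of the points of $\mathcal S$ that satisfy (10) and whose simplex coordinates are within $h'$ of $\mathbf p$, where $h'\in[2h,4h]$ is a power of two. These polytopes cover $\mathcal S$ and have diameter $O(h^{j+2})$.

By (10), $\boldsymbol\ell$ satisfies the equation for $\tilde{\mathbf u}$ with residual $O(\tau^{j+1})$ throughout $\mathcal R$. Therefore $\|\boldsymbol\ell-\mathbf u\|\le e$ on $\mathcal R$, where $e=C''\tau^{j+1}$ for a constant $C''$.

Cut $\mathcal R$ by all hyperplanes $\ell_v=\pm e$ and triangulate. Since $q$ is fixed, this gives $n^{O(1)}$ simplices in polynomial time. Lower-dimensional pieces can be discarded. On each simplex, every node satisfies $\ell_v\ge e$, or $\ell_v\le-e$, or $|\ell_v|\le e$. It is signed in the first two cases and has $|u_v|\le2e$ in the third. These simplices are cells of level $j+1$.

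*Step 4: Optimization.* There are $n^{O(1)}h^{-q(k+1)}$ cells of level $k$. Each carries an affine function within $O(\tau^k)$ of $J$. Return the vertex with the least such affine value over all cells. It is $\varepsilon$-optimal for a suitable $\tau=\Theta(\varepsilon^{1/k})$.

There are a constant number of levels, so the cell data have bit length polynomial in $L$ and $\log(1/\tau)$. The total time is

$$L^{O(1)}\tau^{-q(k+1)/\nu-C_q-1}=L^{O(1)}\varepsilon^{-q/\nu-(q/\nu+C_q+1)/k}.$$

A sufficiently large $k$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Take a CNF formula of fixed clause width on $qk$ variables, with $k$ large and no repeated clauses. Fix a small rational $\zeta\le1/5$, and take $\rho$ from Lemma 4. Define

$$D(t)=2-\gamma+\gamma t,\qquad G(t)=\frac{\gamma t(1-t)}{D(t)}.$$

On $\mathbb I$ we have $1\le D\le2$. Since $3\rho\le1/4$, direct differentiation gives $G'(3\rho)>0$. With $\kappa_0=\gamma(1+G'(3\rho))$,

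$$G(3\rho)+G'(3\rho)(t-3\rho)-G(t)=\kappa_0\frac{(t-3\rho)^2}{D(t)}.\tag{11}$$

Indeed, $D$ times the left side is a quadratic with leading coefficient $\kappa_0$ and a double root at $3\rho$. Set

$$K=\lceil2q/G'(3\rho)\rceil,\quad\mu=\min\{2K\kappa_0\rho^2,\gamma\rho\},\quad m_0=\lceil5/c\rceil,\quad h=2^{-\lceil3\zeta k\rceil}.$$

*Step 1: Evaluating the formula.* Assign the gates $z_{l,j}$ to the variables, and their negatives to the negated variables. Put

$$F=\max\Big\{0,\ \min_{\text{clauses}}\ \max_{\text{literals}}(\pm z_{l,j})\Big\}.$$

If the formula is unsatisfiable, $F=0$. Otherwise, Lemma 4 gives $F\gtrsim h2^{-(\nu+\zeta)k}$ somewhere in $\mathcal B$. Using $2\max\{f,f'\}=f+f'+|f-f'|$ in binary trees of depth $O(\log k)$, Lemma 3 gives $F$ gain $k^{-O(1)}$ with $k^{O(1)}$ agents.

*Step 2: Approximating a square.* Iterating the identity $4t(1-t)=T(t)+T(t)(1-T(t))$ shows, as in [12], that

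$$\Psi(t)=t-\sum_{j=1}^{2k}4^{-j}T^j(t)\quad\text{satisfies}\quad0\le\Psi(t)-t^2\le16^{-k}\ \text{ on }\mathbb I.$$

By Lemma 4(a), $\Psi(t_1)$ has gain $\gtrsim h2^{-2\zeta k}$. A divider on topic 1 sends a nonnegative value $f$ to $f/D(y_1)$, so $\Psi(t_1)/D(y_1)$ has the same gain. For large $k$, this gain exceeds any fixed multiple of $h^2$. Lemma 3 therefore gives a gate that equals

$$f=-\frac{1+m_0}2\left(K\kappa_0\frac{h^2\Psi(t_1)}{D(y_1)}+g_FF\right)$$

on $\mathcal B_0$, where $g_F=k^{-O(1)}$ is positive.

*Step 3: Cancelling the intermediate gates.* The objective counts every agent, so we must remove the contribution of the intermediate gates. Add two gates $p,o$ on topic 1 that satisfy, on $\mathcal B_0$,

$$u_p=\frac1{2|V|}\sum_{v\in V}u_v,\qquad u_o=\frac c2(f-u_p).$$

Here $V$ is the set of all topic-1 gates built so far, including $p$, $o$, and the auxiliary gates for $o$. The gate $p$ is a sum, and Lemma 3 permits the feedback through $o$.

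Add $m_0|V|$ further sum gates on topic 1, each equal to $4u_o/(cm_0)$. There are now $M=(1+m_0)|V|$ gates on topic 1. On $\mathcal B_0$, their values add to

$$2|V|u_p+2|V|(f-u_p)=2|V|f.$$

Write the sum of their opinions as $M(y_1+\Phi(\mathbf y))$. By (8), $|\Phi|\le\mu$ on all of $\mathbb I^q$. On $\mathcal B_0$,

$$\Phi=-K\kappa_0\frac{h^2\Psi(t_1)}{D(y_1)}-g_FF.\tag{12}$$

*Step 4: Confining the optimum.* Add three groups of agents, none of which is read by the preceding gates.

1. For each $l\ge2$ and $a\in\{2\rho,4\rho\}$, add $M$ agents with fixed opinion $a$ on topic $l$. On topic 1, give them the parameters of a fold with $b=1$ and mismatch on topic $l$. Their opinion is $y_1+\gamma(1-y_1)|a-y_l|$. Note that $|2\rho-y_l|+|4\rho-y_l|=2\rho+2d_l$, where $d_l$ is the distance from $y_l$ to $[2\rho,4\rho]$.

2. Add $KM$ agents whose topic-1 nodes have a self-loop, $\alpha_v=1/2$, $s_v=1$, $\omega_v=\gamma_v=\gamma/2$, and $\beta_v=|u_v|$. Solving (3) gives the opinion $1-G(y_1)$.

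3. Apart from the terms involving $\Phi$, $d_l$, and $G$, the total topic-1 opinion is now affine in $y_1$, with slope at most $2qM$. Raise this slope to $KMG'(3\rho)$ using $O(M)$ agents with opinions $\omega_vy_1$. These have a self-loop, $\alpha_v=1/2$, and $s_v=\gamma_v=0$.

By (11), there is an explicitly computable rational $J_0$ such that

$$\frac nM\big(J(\mathbf y)-J_0\big)=K\kappa_0\frac{(y_1-3\rho)^2}{D(y_1)}+2\gamma(1-y_1)\sum_{l\ge2}d_l+\Phi(\mathbf y).\tag{13}$$

The network has encoding length $k^{O(1)}$ and is constructed in polynomial time.

*Step 5: The gap.* Outside $\mathcal B_0$, the right side of (13) is nonnegative. If $y_1\notin[\rho,5\rho]$, its first term is at least $2K\kappa_0\rho^2\ge\mu$. Otherwise some $d_l\ge\rho$, and its second term is at least $\gamma\rho\ge\mu$.

Inside $\mathcal B_0$, we have $(y_1-3\rho)^2\ge h^2t_1^2$. On $\mathcal B$, equality holds and all $d_l$ vanish. By (12), the right side of (13) is therefore:

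- at least $-O(16^{-k})$ everywhere, if the formula is unsatisfiable;
- at most $-k^{-O(1)}2^{-(\nu+4\zeta)k}$ somewhere, if it is satisfiable.

Put $\varepsilon=2^{-\lceil(\nu+5\zeta)k\rceil}$. For large $k$, the two cases give $\min J\ge J_0-\varepsilon$ and $\min J\le J_0-5\varepsilon$, respectively. Given an $\varepsilon$-optimal message, we can evaluate its objective within $\varepsilon$ by rounding it to $O(k)$ bits and iterating (2). This decides satisfiability and proves NP-hardness.

Finally, a design algorithm with time $L^{O(1)}\varepsilon^{-q/\nu+\delta}$ would decide the formula in time

$$k^{O(1)}2^{(\nu+5\zeta)(q/\nu-\delta)k}.$$

For sufficiently small $\zeta$, this is $O(2^{(1-\delta')qk})$, where $\delta'>0$ does not depend on the clause width. This contradicts SETH. ∎

## References

[1] R. S. Nickerson, "Confirmation bias: A ubiquitous phenomenon in many guises," *Rev. Gen. Psychol.*, 1998.

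[2] Y. Mao, S. Bolouki, and E. Akyol, "Spread of information with confirmation bias in cyber-social networks," arXiv:1803.06377.

[3] N. E. Friedkin and E. C. Johnsen, "Social influence and opinions," *J. Math. Sociol.*, 1990.

[4] M. H. Abedinzadeh and E. Akyol, "Multidimensional opinion dynamics with confirmation bias: A multi-layer framework," arXiv:2603.21081.

[5] Y. Mao, E. Akyol, and N. Hovakimyan, "Impact of confirmation bias on competitive information spread in social networks," arXiv:1908.09812.

[6] A. Gionis, E. Terzi, and P. Tsaparas, "Opinion maximization in social networks," *Proc. SIAM Int. Conf. Data Mining*, 2013.

[7] S. Tu, S. Neumann, and A. Gionis, "Adversaries with limited information in the Friedkin–Johnsen model," arXiv:2306.10313.

[8] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P. M. Pardalos, "An overview of absolute value equations: From theory to solution methods and challenges," arXiv:2404.06319.

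[9] M. Telgarsky, "Representation benefits of deep feedforward networks," arXiv:1509.08101.

[10] X. Li, K. Liu, and K. You, "APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs," arXiv:2606.03862.

[11] J. Nakhleh and R. D. Nowak, "Deep neural variation spaces: A unifying perspective on depth and complexity," arXiv:2607.05546.

[12] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

[13] H. Brezis and A. C. Ponce, "Kato's inequality up to the boundary," *Commun. Contemp. Math.*, 2008.

[14] P. Oswald, "On the boundedness of the mapping $f\to|f|$ in Besov spaces," *Comment. Math. Univ. Carolin.*, vol. 33, pp. 57–66, 1992.

[15] R. Connelly, E. D. Demaine, and G. Rote, "Straightening polygonal arcs and convexifying polygonal cycles," *Discrete Comput. Geom.*, 2003.

[16] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, 1962.

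[17] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[18] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, 2001.
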